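# An Optimal Convergence Ball for a Parametric Sixth-Order Method under a Center Condition on the First Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sixth-order family of Kansal et al. was recently studied in Banach spaces under a center and a two-point continuity condition on the first derivative. We prove local convergence, for all parameter values, from the center condition alone. For every strictly increasing center modulus, the result is best possible over the class of Banach spaces. The three one-step error bounds are approached simultaneously in finite dimensions. Moreover, on every larger ball there is an admissible operator for which the first iteration leaves that ball. The proof expands an iteration as a power series in two noncommuting variables. We also prove semi-local convergence from a center condition, and give local and semi-local criteria that use a two-point condition when one is available. These additional criteria are not claimed to be optimal.

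**Keywords:** Jarratt-type method; Banach space; center condition; optimal radius; majorizing sequence

**MSC:** 65J15; 65H10; 47J25

## 1. Introduction

Many problems in scientific computing lead to an equation

$$F(x)=0, \tag{1}$$

where $X$ and $Y$ are Banach spaces and $F:\Omega\subset X\to Y$ is Fréchet differentiable. Multipoint methods, such as those of Jarratt [1] and Sharma and Arora [2], attain a higher order than Newton's method while evaluating only $F$ and $F'$.

Kansal et al. [3] introduced the following sixth-order family with real parameters $p$ and $a$:

$$\begin{aligned}
y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\qquad S_n=F'(x_n)^{-1}F'(y_n),\\
z_n&=x_n-A_n^{-1}B_nF'(x_n)^{-1}F(x_n),\\
x_{n+1}&=z_n-\left[(a+\tfrac52)I-(\tfrac32+2a)S_n+aS_n^2\right]F'(x_n)^{-1}F(z_n).
\end{aligned}\tag{2}$$

Here

$$A_n=2(q_5I-3q_6S_n+9q_7S_n^2-27q_8S_n^3),\qquad B_n=q_1I+3q_2S_n+9q_3S_n^2-27q_4S_n^3,$$

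$$\begin{aligned}
q_1&=54p^3-135p^2+102p-23, & q_5&=27p^3-54p^2+33p-4,\\
q_2&=-54p^3+135p^2-112p+29, & q_6&=27p^3-54p^2+35p-6,\\
q_3&=18p^3-45p^2+38p-11, & q_7&=9p^3-18p^2+11p-2,\\
q_4&=(p-1)^2(2p-1), & q_8&=p(p-1)^2.
\end{aligned}$$

We write $B(x,r)$ for an open ball and $B[x,r]$ for a closed one.

Related Jarratt-type methods have been studied in Banach spaces under conditions on the third derivative [4] or on the first derivative [5]. Their orders have been established using three derivatives [6,7]. For Newton's method, best possible radii are classical [8,9], and semi-local convergence under a center condition is proved in [10].

The closest work is that of Argyros, Shakhno and Shakhov [11]. Their local theorem for (2) assumes, for a solution $x^*$ and an invertible operator $L$, both

$$\|L^{-1}(F'(v)-L)\|\le g_0(\|v-x^*\|) \tag{3}$$

and

$$\|L^{-1}(F'(u)-F'(v))\|\le g(\|u-v\|). \tag{4}$$

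Their semi-local theorem uses the analogous conditions at $x_0$.

**Motivation**

- (P₁) The scalar hypotheses of Theorems 1 and 2 of [11] cannot be met as printed. The constant $d_0=q_1+3q_2+9q_3-27q_4-1$ used there equals $-9$ for every $p$. Hence their quantities $e(t)$ and $\bar e_n$ are at least $9$, while their conditions (H₃) and (C₃) require $e(t)=1$ for some $t$ and $\bar e_n<1$. The cause is an error in the normalization of $A_n$, and the next two issues are independent of it.
- (P₂) Both theorems require a two-point condition.
- (P₃) The error bounds ignore cancellations among the operators in (2), and their distance from the best bounds is unknown.

**Novelty**

- (P′₁) We obtain a positive radius for all $p$ and $a$ whenever $g_0(0)=0$.
- (P′₂) The two-point condition is removed from both analyses (Theorems 1 and 4).
- (P′₃) For strictly increasing $g_0$, our one-step error bounds are the best that (3) allows. The radius is also the best possible when, as in [11], the domain is only required to contain the convergence ball (Theorem 2).

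For example, let $(p,a)=(\frac12,\frac34)$. If $g_0(t)=\ell t$, the optimal radius is $0.275\ldots/\ell$. If (4) also holds with $g(t)=\ell t$, Theorem 3 gives the radius $0.39/\ell$. For a Lipschitz derivative, Theorem 5 gives the Kantorovich-type criterion $\ell\eta\le\frac38$.

The proof of optimality builds on the classical fact that the shift on $\ell_1$ maximizes the norm of a polynomial among all contractions. This is the elementary case of the inequality studied in [12]. Theorem 5 uses recurrence relations in the manner of Candela and Marquina [13].

Sections 2 and 3 contain the local and semi-local results. Section 4 evaluates the constants, and Section 5 concludes.

## 2. Local Analysis of Convergence

We begin by simplifying the method. Define

$$\begin{aligned}
D(\tau)&=1+(2p-3)\tau+2(1-p)\tau^2-2p(1-p)^2\tau^3,\\
E(\tau)&=D(\tau)+\tfrac\tau2\left[1-2(1-p)\tau+2(1-p)^2\tau^2\right],\\
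W(\tau)&=E(\tau)/D(\tau),\qquad V(\tau)=1+\tau+\tfrac{4a}9\tau^2.
\end{aligned}\tag{5}$$

**Lemma 1.** *The polynomials $D$ and $E$ are coprime. With $T_n=\frac32(I-S_n)$, we have $A_n=-8D(T_n)$ and $B_n=-8E(T_n)$. The last two substeps of (2) are*

$$z_n=x_n-W(T_n)F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=z_n-V(T_n)F'(x_n)^{-1}F(z_n). \tag{6}$$

**Proof.** Substitute $3S_n=3I-2T_n$. The coefficients of $I,T_n,T_n^2,T_n^3$ in $A_n/2$ are $-4,\ 12-8p,\ 8p-8,\ 8q_8$. In $B_n$ they are $-8,\ 20-16p,\ 8p-8,\ 8q_4$. The bracket in (2) equals $I+\frac32(I-S_n)+a(I-S_n)^2=V(T_n)$.

Put $b=1-p$ and $\pi(\tau)=1-2b\tau+2b^2\tau^2$. Then $D=(1-\tau)\pi+2b^2\tau^2(b\tau-1)$. A common zero of $D$ and $E$ is nonzero, so it is a zero of $\pi$. It therefore satisfies $b\tau\in\{0,1\}$. But then $\pi(\tau)=1$, a contradiction. ∎

Let $\xi$ and $\zeta$ be noncommuting letters. For a word $w$, let $i(w)$ and $j(w)$ count the occurrences of $\xi$ and $\zeta$. For a formal series $C=\sum_wc_ww$ and $\alpha,\beta\ge0$, put

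$$\|C\|_{\alpha,\beta}=\sum_w|c_w|\,\alpha^{i(w)}\beta^{j(w)}\in[0,\infty].$$

This quantity is submultiplicative. Suppose that $P,Q$ are operators with $\|P\|\le\alpha$ and $\|Q\|\le\beta$. Then $C\mapsto C(P,Q)$ is an algebra homomorphism on the series with $\|C\|_{\alpha,\beta}<\infty$, and $\|C(P,Q)\|\le\|C\|_{\alpha,\beta}$.

The series associated with the method are

$$R=(1-\xi)^{-1},\qquad \Theta=\tfrac32R(\zeta-\xi),\qquad M=W(\Theta)R,\qquad N=V(\Theta)R. \tag{7}$$

Their coefficients are explicit. In $\sum_kc_k\Theta^kR$, a word with $i$ letters $\xi$ and $j$ letters $\zeta$ has coefficient

$$\sum_{l=0}^i(-1)^l\binom il\left(\tfrac32\right)^{j+l}c_{j+l}. \tag{8}$$

Indeed, all its letters $\zeta$, together with any $l$ of its letters $\xi$, come from the factors $\zeta-\xi$.

**Lemma 2.** *Let $K\in\mathcal L(X,Y)$ be invertible, and put $P=I-K^{-1}F'(x_n)$ and $Q=I-K^{-1}F'(y_n)$. Suppose that $\|P\|\le\alpha<1$, $\|Q\|\le\beta$ and $\|M\|_{\alpha,\beta}<\infty$. Then $F'(x_n)$ and $A_n$ are invertible. With the series evaluated at $(P,Q)$, and as long as the points lie in $\Omega$,*

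$$y_n=x_n-\tfrac23RK^{-1}F(x_n),\quad z_n=x_n-MK^{-1}F(x_n),\quad x_{n+1}=z_n-NK^{-1}F(z_n). \tag{9}$$

*The invertibility of $F'(x_n)$ and the first identity require only $\|P\|<1$.*

**Proof.** The Neumann series gives $F'(x_n)^{-1}=(I-P)^{-1}K^{-1}$. Hence $T_n=\frac32(I-P)^{-1}(Q-P)=\Theta(P,Q)$. The series $R$, $\Theta$ and $N$ have finite norm because $\alpha<1$.

By Lemma 1, there are polynomials $U_1,U_2$ with $U_1D+U_2E=1$. Thus

$$D(\Theta)^{-1}=U_1(\Theta)+U_2(\Theta)M(1-\xi)$$

has finite norm, and its value at $(P,Q)$ is the inverse of $D(T_n)$. Now (9) follows from (2) and (6). ∎

For a continuous function $g$, write $\bar g(t)=\int_0^1g(\theta t)\,d\theta$. Our first condition is the following.

**(H₁)** The function $g_0:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and $g_0(0)<1$.

On the interval $J=\{t\ge0:g_0(t)<1\}$, define

$$\begin{aligned}
h_1(t)&=\frac13+\frac23\,\frac{g_0(t)+\bar g_0(t)}{1-g_0(t)},\qquad |C|_t=\|C\|_{g_0(t),\,g_0(h_1(t)t)},\\
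h_2(t)&=|1-M|_t+|M|_t\,\bar g_0(t),\\
h_3(t)&=|(1-N)(1-M)|_t+|(1-N)M|_t\,\bar g_0(t)+|N|_t\,\bar g_0(h_2(t)t)\,h_2(t).
\end{aligned}\tag{10}$$

If $|M|_t=\infty$, we set $h_2(t)=h_3(t)=\infty$. The functions $h_j$ are nondecreasing. Put

$$s=\sup\{t\in J:\ h_j(t)<1,\ j=1,2,3\}, \tag{11}$$

with $s=0$ if this set is empty. The remaining conditions concern $F$.

**(H₂)** There are a solution $x^*\in\Omega$ and an invertible $L\in\mathcal L(X,Y)$ such that (3) holds for all $v\in\Omega$.

**(H₃)** $B(x^*,s)\subset\Omega$.

**Remark 1.** (i) If $g_0(0)=0$, then $|\Theta|_t\to0$ as $t\to0$. Hence $h_1\to\frac13$ and $h_2,h_3\to0$, so $s>0$ for all $p$ and $a$.

(ii) Since $M$ and $N$ have constant term $1$, submultiplicativity gives

$$h_2(t)=|M|_t(1+\bar g_0(t))-1,\qquad h_3(t)\le h_2(t)\left[|N|_t\big(1+\bar g_0(h_2(t)t)\big)-1\right]. \tag{12}$$

**Theorem 1.** *Assume (H₁)–(H₃), and let $x_0\in B(x^*,s)$. Then method (2) is well defined and all its points stay in $B(x^*,s)$. The sequence $\{x_n\}$ converges to $x^*$, which is the only solution in this ball. With $e_n=\|x_n-x^*\|$,*

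$$\|y_n-x^*\|\le h_1(e_n)e_n,\qquad \|z_n-x^*\|\le h_2(e_n)e_n,\qquad e_{n+1}\le h_3(e_n)e_n. \tag{13}$$

**Proof.** Translate so that $x^*=0$. Take $K=L$ and put $G(v)=v-K^{-1}F(v)$. Then $G(0)=0$ and $\|G'(v)\|\le g_0(\|v\|)$. By the mean value inequality, $\|G(v)\|\le\bar g_0(\|v\|)\|v\|$ on $B(0,s)$. Since $\bar g_0<1$ there, the solution is unique in this ball.

In terms of $G$, the identities (9) read

$$\begin{aligned}
y_n&=\tfrac13x_n+\tfrac23(1-R)x_n+\tfrac23RG(x_n),\\
z_n&=(1-M)x_n+MG(x_n),\\
x_{n+1}&=(1-N)z_n+NG(z_n)\\
&=(1-N)(1-M)x_n+(1-N)MG(x_n)+NG(z_n),
\end{aligned}\tag{14}$$

where the series are evaluated at $P=G'(x_n)$ and $Q=G'(y_n)$.

Suppose that $t=e_n<s$. Then $\|P\|\le g_0(t)<1$, and the first identity gives $\|y_n\|\le h_1(t)t<s$. Hence $y_n\in\Omega$ and $\|Q\|\le g_0(h_1(t)t)$.

Since $h_2(t)<1$, we have $|M|_t<\infty$, and Lemma 2 applies. The second identity gives $\|z_n\|\le h_2(t)t<s$. Therefore $\|G(z_n)\|\le\bar g_0(h_2(t)t)h_2(t)t$, and the last identity gives $e_{n+1}\le h_3(t)t$.

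By induction, (13) holds for all $n$, and $e_n\le h_3(e_0)^ne_0\to0$. ∎

We now show that Theorem 1 cannot be improved. Let $\ell_1^d$ denote $\mathbb R^d$ with the sum norm.

**Theorem 2.** *Assume (H₁) with $g_0$ strictly increasing, and fix $p,a\in\mathbb R$.*

*(i) Let $0<t\in J$ and $c_j<h_j(t)$ for $j=1,2,3$. There is a $C^1$ operator $F:\ell_1^d\to\ell_1^d$, for some $d$, that satisfies (H₂) on the whole space with $x^*=0$ and $L=I$. For some $x_0$ with $\|x_0\|=t$, its first iteration is defined and*

$$\|y_0\|>c_1t,\qquad\|z_0\|>c_2t,\qquad\|x_1\|>c_3t.$$

*(ii) For every finite $s'>s$, there are an operator satisfying (H₂) on $\Omega=B[0,s']\subset\ell_1^d$, with $x^*=0$, and a point $x_0\in B(0,s')$ such that one of $y_0,z_0,x_1$ lies outside $\Omega$.*

**Proof.** For (i), we choose data for which the terms in (14) have disjoint supports, and then construct an operator with these data. Let $\Phi(\tau)=\int_0^\tau g_0(|u|)\,du$. This function is $C^1$ on $\mathbb R$, and $\Phi(t)=\bar g_0(t)t$.

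*Step 1: the data.* Fix an integer $k\ge2$ and put $\vartheta=1-1/k$. Let $X$ be the $\ell_1$ space with basis $e_{w,i}$, where $w$ runs over the words of length at most $k$ and $i\in\{0,1,2\}$. Define

$$Pe_{w,i}=\alpha e_{\xi w,i},\qquad Qe_{w,i}=\beta e_{\zeta w,i},$$

where a vector indexed by a word longer than $k$ is zero. Then $\|P\|\le\alpha$ and $\|Q\|\le\beta$.

All products of $k+1$ factors $P,Q$ vanish. Substitution is therefore a homomorphism on all formal series, so $I-P$ and $D(\Theta(P,Q))$ are invertible. Furthermore,

$$\|C(P,Q)e_{\emptyset,i}\|=[C]:=\sum_{|w|\le k}|c_w|\alpha^{i(w)}\beta^{j(w)}.$$

Choose, in the order listed,

$$\begin{aligned}
x&=te_{\emptyset,0},\qquad \alpha=\vartheta g_0(t),\qquad r=\vartheta\Phi(t)e_{\emptyset,1},\\
y&=\tfrac13x+\tfrac23(1-R)x+\tfrac23Rr,\qquad \beta=\vartheta g_0(\|y\|),\\
z&=(1-M)x+Mr,\qquad r'=\vartheta\Phi(\|z\|)e_{\emptyset,2},\\
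x_+&=(1-N)z+Nr'.
\end{aligned}$$

There is no circularity, because $R$ does not involve $Q$. Disjointness of supports gives the equalities

$$\begin{aligned}
\|y\|&=\tfrac13t+\tfrac23[1-R]\,t+\tfrac23[R]\,\vartheta\Phi(t),\\
\|z\|&=[1-M]\,t+[M]\,\vartheta\Phi(t),\\
\|x_+\|&=[(1-N)(1-M)]\,t+[(1-N)M]\,\vartheta\Phi(t)+[N]\,\vartheta\Phi(\|z\|).
\end{aligned}$$

Let $k\to\infty$. By monotone convergence, $\|y\|\uparrow h_1(t)t$, and so $\beta\uparrow g_0(h_1(t)t)$. It follows that $\|z\|\uparrow h_2(t)t$ and $\|x_+\|\uparrow h_3(t)t$. This includes the case $h_2(t)=\infty$, since then $\|x_+\|\ge\vartheta\Phi(\|z\|)\to\infty$. Fix $k$ so large that the three norms exceed $c_1t$, $c_2t$ and $c_3t$.

*Step 2: the function values.* The $e_{\emptyset,0}$ coordinates of $x,y,z$ are $t,t/3,0$, and the $e_{\emptyset,1}$ coordinate of $z$ is positive. Thus $0,x,y,z$ are distinct.

Let $\lambda_0(v)$ be the $e_{\emptyset,0}$ coordinate of $v$, and let $\lambda_1(v)=\sum_{w,i}\operatorname{sign}(z_{w,i})v_{w,i}$. These functionals have disjoint supports, so $|\lambda_0(v)|+|\lambda_1(v)|\le\|v\|$. Define

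$$G_0(v)=\vartheta\Phi(\lambda_0(v))e_{\emptyset,1}+\vartheta\Phi(\lambda_1(v))e_{\emptyset,2}.$$

Then $G_0$ is $C^1$, with $G_0(0)=0$, $G_0(x)=r$ and $G_0(z)=r'$. Also,

$$\|G_0'(v)u\|\le\vartheta g_0(\|v\|)\big(|\lambda_0(u)|+|\lambda_1(u)|\big)\le\vartheta g_0(\|v\|)\|u\|.$$

*Step 3: the derivative values.* Let $(b,U)$ be either $(x,P)$ or $(y,Q)$, so that $\|U\|\le\vartheta g_0(\|b\|)$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. With $|\cdot|$ the Euclidean norm and $\delta>0$, put

$$\chi_\delta(v)=\chi\big(\delta\ln(|v-b|/\delta)\big),\qquad\chi_\delta(b)=1.$$

This function is smooth, equals $1$ near $b$, and vanishes for $|v-b|\ge\delta$. It satisfies $|v-b|\,|\nabla\chi_\delta(v)|\le\delta\max|\chi'|$.

Let $G$ be $G_0$ plus the two corrections $\chi_\delta(v)(U-G_0'(b))(v-b)$. For small $\delta$, their supports are disjoint and avoid $0$ and $z$. Hence

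$$G(0)=0,\quad G(x)=r,\quad G(z)=r',\quad G'(x)=P,\quad G'(y)=Q.$$

As $\delta\to0$, uniformly on $|v-b|\le\delta$,

$$G'(v)=(1-\chi_\delta(v))G_0'(b)+\chi_\delta(v)U+o(1).$$

Thus $\|G'(v)\|\le\vartheta g_0(\|b\|)+o(1)$ there. Since $\vartheta<1$ and $g_0(\|b\|)>0$, a small $\delta$ gives $\|G'(v)\|\le g_0(\|v\|)$ on all of $X$.

The operator $F(v)=v-G(v)$ therefore satisfies (H₂). Started at $x_0=x$, method (2) produces $y$, $z$ and $x_+$, by (6) and the homomorphism property in Step 1. This proves (i).

For (ii), it suffices to find $0<t<s'$ in $J$ and an index $j$ with $h_j(t)t>s'$. We then restrict the operator from (i) to $B[0,s']$.

If $g_0(s')\ge1$, then $h_1$ tends to infinity at the right endpoint of $J$, and this endpoint is at most $s'$. If $g_0(s')<1$, choose $s<t_1<t_2<s'$. Some $h_j(t_1)$ is at least $1$. By (10), $h_j$ is strictly increasing where it is finite, so $h_j(t_2)>1$. Hence $h_j(t)t>s'$ for $t<s'$ close to $s'$. ∎

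**Corollary 1.** *If $g_0(t)=\ell t^\sigma$ with $\ell,\sigma>0$, then, as $t\to0$,*

$$h_3(t)\,t\sim\frac{1+3^{1-\sigma}}2\left(\frac{1+3^{1-\sigma}}4+\frac1{1+\sigma}\right)\ell^2t^{1+2\sigma}.$$

*Thus the order in Theorem 1 is at least $1+2\sigma$. Neither the exponent nor the constant can be improved uniformly over the operators satisfying (H₂). For $\sigma=1$, the right side is $\ell^2t^3$.*

**Proof.** By (8), the linear parts of $1-M$ and $1-N$ are $-\frac14\xi-\frac34\zeta$ and $\frac12\xi-\frac32\zeta$. Their product consists of four distinct words, so its norm is the product of their norms. The weights are $\alpha=\ell t^\sigma$ and $\beta\sim3^{-\sigma}\alpha$, and $\bar g_0(t)=\alpha/(1+\sigma)$. The last term of $h_3$ is $O(\alpha^{2+\sigma})$. This gives the formula, and Theorem 2(i) gives its sharpness. ∎

Lemma 2 allows any reference operator $K$. The choice $K=F'(y_n)$ makes use of a two-point condition.

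**(H₄)** For some $r>0$, we have $B(x^*,r)\subset\Omega$, and (4) holds on this ball with $g:[0,\infty)\to[0,\infty)$ continuous and nondecreasing.

Define the following functions of $t$, in order:

$$\begin{aligned}
\nu&=\frac{\bar g(t)}{1-g_0(t)},\qquad k_1=\frac{1+2\nu}3,\qquad c=\frac1{1-g_0(k_1t)},\qquad\omega=c\,g\big(\tfrac23(1+\nu)t\big),\\
\epsilon_1&=c\int_0^1g\big((|\theta-\tfrac13|+\tfrac23\nu)t\big)d\theta,\qquad k_2=\|M\|_{\omega,0}(1+\epsilon_1)-1,\\
\epsilon_2&=c\int_0^1g\big((k_1+\theta k_2)t\big)d\theta,\qquad k_3=k_2\left[\|N\|_{\omega,0}(1+\epsilon_2)-1\right].
\end{aligned}$$

**Theorem 3.** *Assume (H₁), (H₂) and (H₄). If $g_0,k_1,\omega,k_2,k_3$ are all less than $1$ at $t=r$, then the conclusions of Theorem 1 hold with $r$ and $k_j$ in place of $s$ and $h_j$.*

**Proof.** All these functions are nondecreasing on $[0,r]$. Let $x^*=0$ and $t=\|x_n\|<r$. The Newton point

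$$v=F'(x_n)^{-1}\left[F(0)-F(x_n)+F'(x_n)x_n\right]$$

satisfies $\|v\|\le\nu t$, and $y_n=\frac13x_n+\frac23v$. Therefore $\|y_n\|\le k_1t$ and

$$\|\theta x_n-y_n\|\le\big(|\theta-\tfrac13|+\tfrac23\nu\big)t\qquad(0\le\theta\le1).$$

By (3), $K=F'(y_n)$ is invertible and $\|K^{-1}L\|\le c$. For $G(u)=u-K^{-1}F(u)$, condition (4) gives $\|G'(u)\|\le c\,g(\|u-y_n\|)$. Hence $Q=0$, $\|P\|\le\omega$ and $\|G(x_n)\|\le\epsilon_1t$.

Lemma 2 and (14) now give $\|z_n\|\le k_2t$. Then $\|G(z_n)\|\le\epsilon_2\|z_n\|$, and so $\|x_{n+1}\|\le k_3t$. Convergence and uniqueness follow as in Theorem 1. ∎

**Remark 2.** The proofs of Theorems 1–3 use only that $D,E,V$ are real polynomials equal to $1$ at $0$, with $D$ and $E$ coprime. They apply to every method of the form (6) with these properties. An example is the sixth-order method of [2], for which $D=1$, $E=1+\tau/2+\tau^2/2$ and $V=1+\tau$.

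## 3. Semi-Local Analysis of Convergence

We now impose conditions at $x_0$ and estimate residuals.

**(C₁)** There are an invertible $L$, a number $\delta_0\ge\|L^{-1}F(x_0)\|$, and a continuous nondecreasing $f_0:[0,\infty)\to[0,\infty)$ such that

$$\|L^{-1}(F'(v)-L)\|\le f_0(\|v-x_0\|)\qquad(v\in\Omega).$$

Starting from $t_0=0$, define

$$\begin{aligned}
u_n&=t_n+\frac{2\delta_n}{3(1-f_0(t_n))},\qquad \mu_n=\|M\|_{f_0(t_n),f_0(u_n)},\qquad\lambda_n=\|N\|_{f_0(t_n),f_0(u_n)},\\
w_n&=t_n+\mu_n\delta_n,\qquad \varepsilon_n=(\mu_n-1)\delta_n+\int_{t_n}^{w_n}f_0,\\
t_{n+1}&=w_n+\lambda_n\varepsilon_n,\qquad\delta_{n+1}=(\lambda_n-1)\varepsilon_n+\int_{w_n}^{t_{n+1}}f_0.
\end{aligned}\tag{15}$$

**(C₂)** There is $\rho>0$ with $f_0(\rho)<1$ such that all terms in (15) are finite and $t_n,u_n\le\rho$ for all $n$.

**(C₃)** $B[x_0,\rho]\subset\Omega$.

**Theorem 4.** *Assume (C₁)–(C₃), and let $t^*=\lim t_n$. Then method (2) is well defined and converges to a solution $x^*$. This solution is unique in $B[x_0,\rho]$, and $\|x^*-x_n\|\le t^*-t_n$.*

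**Proof.** If $\|v-x_0\|\le t$, $\|v'-v\|\le t'-t$ and $t'\le\rho$, the mean value inequality gives

$$\|L^{-1}(F(v')-F(v))-(v'-v)\|\le\int_t^{t'}f_0. \tag{16}$$

Suppose that $\|x_n-x_0\|\le t_n$ and $\|L^{-1}F(x_n)\|\le\delta_n$, which is true for $n=0$. Lemma 2 with $K=L$ gives first $\|y_n-x_n\|\le u_n-t_n$ and then $\|z_n-x_n\|\le w_n-t_n$. Since

$$L^{-1}F(x_n)+(z_n-x_n)=(1-M)L^{-1}F(x_n),$$

estimate (16) yields $\|L^{-1}F(z_n)\|\le\varepsilon_n$. The same argument with $N$ gives $\|x_{n+1}-z_n\|\le t_{n+1}-w_n$ and $\|L^{-1}F(x_{n+1})\|\le\delta_{n+1}$. This completes the induction.

Thus $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$, which proves convergence and the error bound. The limit solves (1), because $\delta_n\le t_{n+1}-t_n\to0$. It is unique because $v\mapsto v-L^{-1}F(v)$ has Lipschitz constant at most $f_0(\rho)<1$ on the ball. ∎

Condition (C₂) can be verified from finitely many terms.

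**Proposition 1.** *Let $k=f_0(\rho)\le\frac13$, and put*

$$\mu=\|M\|_{k,k},\quad\lambda=\|N\|_{k,k},\quad\kappa_1=\mu(1+k)-1,\quad\kappa=\kappa_1\big(\lambda(1+k)-1\big).$$

*Suppose that $\kappa<1$, that (15) has finite terms up to $t_m,\delta_m$, and that*

$$t_m+\frac{\mu+\lambda\kappa_1}{1-\kappa}\,\delta_m\le\rho. \tag{17}$$

*Then (C₂) holds.*

**Proof.** Whenever $t_n\le\rho$, we have $u_n\le t_n+\delta_n$. For $n<m$, this gives $u_n\le w_n\le\rho$.

Suppose that (17) holds at an index $n$. Then $u_n\le\rho$, so $\mu_n\le\mu$, $\lambda_n\le\lambda$ and $w_n\le\rho$. From (15) we obtain, in turn,

$$\varepsilon_n\le\kappa_1\delta_n,\qquad t_{n+1}\le t_n+(\mu+\lambda\kappa_1)\delta_n\le\rho,\qquad\delta_{n+1}\le\kappa\delta_n.$$

Hence (17) holds at $n+1$. ∎

For a Lipschitz derivative, there is a criterion in terms of the Kantorovich quantity alone. For $C(\tau)=\sum c_k\tau^k$, write $\hat C(b)=\sum|c_k|b^k$. Put

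$$Z_1=W-1-\tfrac23\tau(W-\tfrac23)-\tfrac5{18}\tau,\qquad Z_2=1-(1-\tfrac23\tau)V.$$

Since $W=1+\tau/2+O(\tau^2)$, we have $Z_1=O(\tau^2)$. Also $Z_2=O(\tau)$. Define the following functions of $b$:

$$\begin{aligned}
\varphi_1&=\hat W(b)-\tfrac23,&\varphi_2&=\tfrac{17}{144}b+\hat Z_1(b)+\tfrac b2\varphi_1^2,\\
\varphi_3&=\hat V(b)\varphi_2,&\varphi_4&=\hat Z_2(b)\varphi_2+b\varphi_3(\varphi_1+\tfrac12\varphi_3),\\
m&=1-b(\tfrac23+\varphi_1+\varphi_3),&\gamma&=\varphi_4/m^2.
\end{aligned}$$

**Theorem 5.** *Let $\ell,\eta>0$. Suppose that $F'(x_0)$ is invertible, that $\|F'(x_0)^{-1}F(x_0)\|\le\eta$, and that $F'(x_0)^{-1}F'$ is $\ell$-Lipschitz on $B[x_0,1/\ell]\subset\Omega$. Suppose that $b=\ell\eta$ satisfies $\hat W(b)<\infty$, $m(b)>0$ and $\gamma(b)<1$. Then method (2) is well defined and converges to a solution $x^*$, with*

$$\|x_n-x^*\|\le\ell^{-1}\gamma(b)^{(3^n-1)/2}.$$

**Proof.** Put $\ell_0=\ell$, $\eta_0=\eta$, $b_n=\ell_n\eta_n$ and

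$$\ell_{n+1}=\ell_n/m(b_n),\qquad\eta_{n+1}=\eta_n\varphi_4(b_n)/m(b_n).$$

On $(0,b]$, the function $m$ decreases and $\varphi_4(t)/t^2$ is nondecreasing. Therefore $b_{n+1}=\gamma(b_n)b_n\le b_n$ and $\gamma(b_{n+1})\le\gamma(b_n)^3$. It follows that $b_n\le b\,\gamma(b)^{(3^n-1)/2}$.

We show by induction that the hypotheses on $F$ hold at $x_n$ with constants $\ell_n,\eta_n$. Write $H=F'(x_n)^{-1}F$ and $u=-H(x_n)$, and evaluate $\varphi_j$ and $m$ at $b_n$. Then $H'(y_n)=I-\frac23T_n$ and $\|T_n\|\le b_n$. The identity $1/D=U_1+U_2W$ shows that $D(T_n)$ is invertible. Hence $\|z_n-y_n\|\le\varphi_1\eta_n$. All points used below lie in $B[x_n,1/\ell_n]$, because $m>0$.

The function $\psi(\theta)=(H'(x_n+\theta u)-I)u$ is $b_n\eta_n$-Lipschitz, with $\psi(0)=0$ and $\psi(\frac23)=-\frac23T_nu$. Since $H(y_n)=-\frac13u+\int_0^{2/3}\psi$, we obtain

$$H(y_n)+H'(y_n)(z_n-y_n)=Z_1(T_n)u+\int_0^{1/4}\psi(\theta)\,d\theta+\int_{1/4}^{2/3}\big(\psi(\theta)-\psi(\tfrac23)\big)d\theta.$$

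The norms of the two integrals sum to at most $(\frac1{32}+\frac{25}{288})b_n\eta_n=\frac{17}{144}b_n\eta_n$. Adding the Taylor remainder at $y_n$ gives $\|H(z_n)\|\le\varphi_2\eta_n$. Thus $\|x_{n+1}-z_n\|\le\varphi_3\eta_n$. Next,

$$H(x_{n+1})=Z_2(T_n)H(z_n)+\int_0^1\big[H'(z_n+\theta(x_{n+1}-z_n))-H'(y_n)\big](x_{n+1}-z_n)\,d\theta,$$

so $\|H(x_{n+1})\|\le\varphi_4\eta_n$. Finally,

$$\|x_{n+1}-x_n\|\le(\tfrac23+\varphi_1+\varphi_3)\eta_n=\frac{1-m}{\ell_n}=\frac1{\ell_n}-\frac1{\ell_{n+1}}.$$

Hence $B[x_{n+1},1/\ell_{n+1}]\subset B[x_n,1/\ell_n]$ and $\|H'(x_{n+1})^{-1}\|\le1/m$. This completes the induction.

We have $\eta_{n+1}/\eta_n\le\varphi_4(b)/m(b)\le m(b)<1$ and $\|x_{n+1}-x_n\|\le(1-m(b))\eta_n/b$. Summing these bounds shows that $x_n$ converges to a point $x^*$ with

$$\|x_n-x^*\|\le\eta_n/b\le b_n/(\ell b).$$

The limit solves (1), because $\|F'(x_0)^{-1}F(x_n)\|\le2\eta_n\to0$. ∎

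## 4. Numerical Examples

We take $p=\frac12$, the value used in the experiments of [11]. Then

$$D=(1-\tau)^2-\tau^3/4,\qquad E=(1-\tau)(1-\tau/2),$$

and $D>0$ on $[0,0.7]$.

### 4.1. Closed Forms for the Norms

Let $m_{ij}$ be the coefficient (8) for $M$, and put $u_{ij}=(-1)^im_{ij}$. Setting $\xi=-\omega$ and $\zeta=0$ in (7) gives

$$\sum_iu_{i0}\omega^i=\frac{1-\frac14\omega-\frac18\omega^2}{1-\frac34\omega^2-\frac{19}{32}\omega^3}=1-\tfrac14\omega+\tfrac58\omega^2+\tfrac{13}{32}\omega^3+\tfrac{41}{128}\omega^4+\cdots.$$

The recurrence defined by the denominator shows that $u_{i0}>0$ for $i\ge2$. By (8), $u_{i,j+1}=u_{ij}+u_{i+1,j}$. Hence $u_{10}=-\frac14$ is the only negative $u_{ij}$, and

$$\|M\|_{\alpha,\beta}=\frac{W(\tau)}{1+\alpha}+\frac\alpha2\qquad\text{if }\ \tau=\frac{3(\alpha+\beta)}{2(1+\alpha)}\le0.7. \tag{18}$$

The series converges in this range by Pringsheim's theorem, since the right side has no pole on the segment from $(0,0)$ to $(\alpha,\beta)$.

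For $N$, the coefficients (8) with $j=0,1,2$ are $1-\frac32i+a\binom i2$, $\frac32-ai$ and $a$. All others vanish. For $a=\frac34$ and $\alpha<1$, inspection of their signs gives

$$\|N\|_{\alpha,\beta}=\frac1{1-\alpha}V\!\left(-\frac{3(\alpha+\beta)}{2(1-\alpha)}\right)+\alpha+\tfrac52\alpha^2+\tfrac52\alpha^3+\alpha^4+3\beta(1+\alpha). \tag{19}$$

### 4.2. Example 1: Local Radii

Let $a=\frac34$ and $g_0(t)=\ell t$, and scale so that $\ell=1$. Then $h_1(t)=\frac13+\frac t{1-t}$, and (12) and (18) give

$$h_2(t)=\left(1+\frac t2\right)\left(\frac{W(\tau)}{1+t}+\frac t2\right)-1,\qquad\tau=\frac{t(4-t)}{2(1-t^2)}.$$

We find $h_2(0.275)<0.997$ and $h_2(0.276)>1.013$. At $t=0.276$, we have $h_1<0.72$, and (19) gives $|N|_t<1.75$. By (12), $h_3<0.992$ wherever $h_2\le1$. Hence the optimal radius is the root of $h_2=1$:

$$s=0.275\ldots/\ell.$$

Since $h_2$ does not depend on $a$, no other value of $a$ gives a larger $s$.

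Suppose that also $g(t)=t$. At $t=0.39$, we find

$$k_1<0.547,\qquad\omega<0.437,\qquad k_2<0.606,\qquad k_3<0.84.$$

Theorem 3 therefore gives the radius $0.39/\ell$.

### 4.3. Example 2: A System in $\mathbb R^3$

Example 5 of [11] concerns

$$F(v)=\big(e^{v_1}-1,\ v_2,\ \tfrac12(e-1)v_3^2+v_3\big)^T$$

on the unit ball, with $x^*=0$ and $L=I$. In the maximum norm, (3) holds with $g_0(t)=(e-1)t$. On $B(0,0.23)$, condition (4) holds with the same function. With $a=\frac34$ in our theorems, the radii are as follows.

| Result | Conditions used | Radius |
|---|---|---|
| Value reported in [11] | (3) and (4) | 0.048225 |
| Theorem 1 | (3) only | 0.160… |
| Theorem 3 | (3) and (4) | 0.226… |

### 4.4. Example 3: Semi-Local Criteria

Let $a=\frac34$, $f_0(t)=t$, $\delta_0=\frac19$ and $\rho=\frac15$. Formulas (15), (18) and (19) give

$$t_1<0.134,\qquad\delta_1<0.0036,\qquad\kappa<0.757,\qquad\frac{\mu+\lambda\kappa_1}{1-\kappa}<11.8.$$

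Thus (17) holds with index $1$. By scaling, Theorem 4 applies whenever $f_0(t)=\ell t$, $\ell\|L^{-1}F(x_0)\|\le\frac19$ and $B[x_0,1/(5\ell)]\subset\Omega$.

For Theorem 5, let $0\le a\le\frac34$. The expansion

$$(1-\tau)W=\left(1-\frac\tau2\right)\sum_{j\ge0}\frac{\tau^{3j}}{4^j(1-\tau)^{2j}}$$

shows that the Taylor coefficients of $W$ satisfy $\frac12=W_1\le W_2\le\cdots$. Hence $\hat W=W$ and $\hat Z_1=Z_1$. For $b\le1$, we also have $\hat V(b)\le1+b+b^2/3$ and $\hat Z_2(b)\le b/3+2b^2/3$. At $b=\frac38$,

$$\varphi_1<0.6788,\quad\varphi_2<0.2023,\quad\varphi_3<0.2877,\quad\varphi_4<0.1331,\quad m>0.3875,$$

so $\gamma<0.89$. Therefore $\ell\eta\le\frac38$ suffices. No constant above $\frac12$ is possible, since $\ell t^2/2-t+\eta$ then has no real zero.

## 5. Conclusions

A center condition on $F'$ is enough for a local and a semi-local theory of method (2). For strictly increasing $g_0$, the functions $h_1,h_2,h_3$ are the exact worst-case one-step error factors over all Banach spaces. The number $s$ is then the largest radius for which Theorem 1 is true.

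This optimality concerns balls that must contain the iterates. It does not exclude convergence from farther away when (3) holds on a larger domain. The exact radius in that situation remains open, as do the best radius under (4) and the best semi-local constants.
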